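# Matching Last Iterate Risk Bounds for SGD with Decaying Stepsize, at Every Noise Level and Beyond the Trace Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) is commonly run with a geometrically decaying stepsize, and its last iterate is returned. For overparameterized linear regression with a general covariance $\mathbf H$, the known risk bounds for this method match when the signal-to-noise ratio is bounded, and they require a stepsize below $1/\operatorname{tr}(\mathbf H)$. We remove both restrictions. We give one explicit function of the spectrum and the initialization that bounds the excess risk from above and from below. The two bounds differ only in absolute prefactors and in the fourth-moment parameter at which the function is evaluated. They hold at every noise level, including zero, and for stepsizes up to order $1/\sqrt{\operatorname{tr}(\mathbf H^2)}$. For stable stepsizes they determine the risk up to a constant factor until the logarithm of the signal-to-noise ratio reaches order $\sqrt\nu$, where $\nu$ is the number of effective steps per effective dimension. We show that this range is optimal in order. We also prove that tail geometric decay is instance-wise no worse than tail polynomial decay, up to a constant, at every noise level.

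## 1 Introduction

Large models are usually trained by SGD with a stepsize that is held fixed for a while and then lowered, and only the final iterate is kept. Overparameterized linear regression is the simplest setting in which one can ask how the risk of this procedure depends on the problem instance.

Wu et al. (2022a) gave dimension-free upper and lower bounds for the last iterate under tail geometric decay. Their variance bounds match, and they left the gap between their bias bounds open. Wu et al. (2022b) removed the extra logarithmic factors, which closes the gap when the signal-to-noise ratio (SNR) is bounded. To our knowledge theirs remains the sharpest result for this algorithm on general spectra, and it underlies the recent risk comparisons of Wu et al. (2026).

Two restrictions remain. When the noise is small, the upper bound can be polynomial in the sample size while the lower bound is exponentially small, and neither need be the true order. Also, the stepsize must be below $1/\operatorname{tr}(\mathbf H)$. When many small eigenvalues make the trace large, SGD barely moves with such a stepsize.

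**Contributions.** The first main result is a pair of upper and lower bounds given by the same explicit function (Theorems 4.1 and 4.3). They need no condition on the SNR, on the decay of the spectrum, or on the product of the stepsize and $\operatorname{tr}(\mathbf H)$. The upper bound holds for any shape of schedule. The pair implies the upper bound of Wu et al. (2022b), can improve it polynomially, and extends the constant-factor match from bounded SNR to $\ln\mathrm{SNR}\lesssim\sqrt\nu$. Under the standard moment assumptions, no formula can go further (Proposition 4.5).

The second main result compares schedules instance by instance. We remove the SNR-dependent factor from the comparison of geometric and polynomial decay in Wu et al. (2022a), as those authors suggested might be possible. We also construct, for each instance, a schedule that competes with every schedule in the usual stepsize range.

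The main technical step is an exact decomposition of the bias according to the slowest eigendirection that the error passes through. It controls all orders of the multiplicative gradient noise, even when the stepsize varies in time.

**Notation.** We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to absolute constants, and list any other dependence as a subscript. For a positive semi-definite (PSD) matrix $\mathbf A$, let $\|\mathbf v\|_{\mathbf A}^2=\mathbf v^\top\mathbf A\mathbf v$.

## 2 Related Work

**Problem-Dependent Bounds for Linear Regression.** Bounds in terms of the full spectrum were developed by Bartlett et al. (2020) for interpolation and by Zou et al. (2021) for averaged SGD. Besides Wu et al. (2022a,b), the closest work is Zhao, Li and Gu (2026), on tail-averaged SGD with a constant stepsize. They identify the transfer of error from fast to slow eigendirections, and our double sum in (4) is the last-iterate analogue of their transfer term. Their bounds match under a feedback condition that makes repeated transfers negligible. They verify this condition for polynomially decaying spectra, and for general spectra when the stepsize is $O(1/\sqrt{N\operatorname{tr}(\mathbf H^2)})$. They also show in one dimension that moment assumptions cannot determine the exponential rate. We assume no feedback condition and instead bound the effect of repeated transfers from both sides. Proposition 4.5 is a quantitative version of their obstruction.

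**Second-Moment Dynamics.** We use the known reduction of SGD to a recursion on diagonal entries (see Meterez et al., 2025) and to a Volterra equation (Paquette et al., 2021; Varre et al., 2021). For a constant stepsize, the long-run rate is governed by a characteristic equation (Feuer and Weinstein, 1985; Paquette et al., 2021; Velikanov et al., 2023). The last of these works also distinguishes immediate from eventual divergence. We use one such equation for each truncation of the spectrum, and obtain finite-time bounds for varying stepsizes.

**Stepsize Schedules.** Ge et al. (2019) proved near-minimax rates for geometric decay in finite dimension, and Pan et al. (2022) designed spectrum-dependent schedules. Under power-law assumptions, Li et al. (2025) express the risk as a functional of the schedule, and Li et al. (2026) optimize that functional. Theorem 4.8 follows their variational approach for arbitrary spectra and noise levels. Colomban et al. (2026) obtain exact asymptotics in a model whose coordinates decouple.

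## 3 Problem Setup and Preliminaries

**Linear Regression.** The feature $\mathbf x$ lies in a separable Hilbert space, the response $y$ is real, and $L(\mathbf w)=\frac12\mathbb E(y-\langle\mathbf w,\mathbf x\rangle)^2$. We use the assumptions of Wu et al. (2022a).

**Assumption 3.1 (Regularity).** The covariance $\mathbf H=\mathbb E[\mathbf x\mathbf x^\top]$ is positive definite, $\mathbb E\|\mathbf x\|^4<\infty$, and $L$ has a minimizer $\mathbf w^*$.

**Assumption 3.2 (Fourth moments).** For every PSD $\mathbf A$:

- **A.** $\mathbb E[\mathbf x\mathbf x^\top\mathbf A\mathbf x\mathbf x^\top]\preceq\alpha\operatorname{tr}(\mathbf H\mathbf A)\mathbf H$.
- **B.** $\mathbb E[\mathbf x\mathbf x^\top\mathbf A\mathbf x\mathbf x^\top]-\mathbf H\mathbf A\mathbf H\succeq\beta\operatorname{tr}(\mathbf H\mathbf A)\mathbf H$, where $\beta>0$.

Necessarily $\alpha\ge\max\{1,\beta\}$. Gaussian features have $\alpha=3$ and $\beta=1$.

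**Assumption 3.3 (Noise).** The residual $\xi=y-\langle\mathbf w^*,\mathbf x\rangle$ satisfies $\mathbb E[\xi^2\mathbf x\mathbf x^\top]\preceq\sigma^2\mathbf H$.

**Assumption 3.3′ (Well-specified noise).** The residual $\xi$ is independent of $\mathbf x$, with mean zero and variance $\sigma^2\ge0$.

**SGD.** Given independent samples and deterministic stepsizes $0<\gamma_t\le\gamma_0$, the iterates are
$$\mathbf w_t=\mathbf w_{t-1}+\gamma_t(y_t-\langle\mathbf w_{t-1},\mathbf x_t\rangle)\mathbf x_t,\qquad t=1,\dots,N.$$
Let $T_t=\sum_{k=1}^t\gamma_k$ and $T=T_N$. The *tail geometric schedule* is
$$\gamma_t=\gamma_0\,2^{-\lfloor(t-s)_+/K\rfloor},\qquad K=\Big\lceil\frac{N-s}{\log_2(N-s)}\Big\rceil. \tag{1}$$
For this schedule we always assume $N-s\ge2$ and $n:=s+K\ge8$. Then $(n-1)\gamma_0\le T\le2n\gamma_0$.

A schedule *has a plateau* if, for some integer $h$ with $1\le h\le N/4$,
$$\gamma_1=\dots=\gamma_{4h}=\gamma_0\quad\text{and}\quad T\le16h\gamma_0. \tag{2}$$
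Schedule (1) has a plateau, with $h=\lfloor(n-1)/4\rfloor$. For $N\ge8$, so does any schedule that equals $\gamma_0$ on the first half of the run.

**Bias and Variance.** Write $\mathbf w_t-\mathbf w^*=\boldsymbol\eta^b_t+\boldsymbol\eta^v_t$, where $\boldsymbol\eta_0^b=\mathbf w_0-\mathbf w^*$, $\boldsymbol\eta^v_0=0$, and
$$\boldsymbol\eta^b_t=(\mathbf I-\gamma_t\mathbf x_t\mathbf x_t^\top)\boldsymbol\eta^b_{t-1},\qquad \boldsymbol\eta^v_t=(\mathbf I-\gamma_t\mathbf x_t\mathbf x_t^\top)\boldsymbol\eta^v_{t-1}+\gamma_t\xi_t\mathbf x_t.$$
Set $\mathrm{Bias}=\mathbb E\|\boldsymbol\eta_N^b\|_{\mathbf H}^2$ and $\mathrm{Var}=\mathbb E\|\boldsymbol\eta_N^v\|_{\mathbf H}^2$. The excess risk
$$\mathcal E=\mathbb E[L(\mathbf w_N)-L(\mathbf w^*)]=\tfrac12\mathbb E\|\mathbf w_N-\mathbf w^*\|_{\mathbf H}^2$$
is at most $\mathrm{Bias}+\mathrm{Var}$. Under Assumption 3.3′, $\boldsymbol\eta^v_N$ is centered given the features, so $\mathcal E=\frac12(\mathrm{Bias}+\mathrm{Var})$.

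**Additional Notation.** Let $(\lambda_i,\mathbf v_i)$ be the eigenpairs of $\mathbf H$, with $\lambda_1\ge\lambda_2\ge\cdots$. Put $\theta_i=\langle\mathbf v_i,\mathbf w_0-\mathbf w^*\rangle$ and $\mathrm{SNR}=\|\mathbf w_0-\mathbf w^*\|_{\mathbf H}^2/\sigma^2$. Define
$$Q_i(m,t)=\prod_{k=m+1}^t(1-\gamma_k\lambda_i)^2,\qquad V_i=\lambda_i^2\sum_{t=1}^N\gamma_t^2Q_i(t,N),\qquad V=\sum_iV_i.$$
In any dimension we also allow the symbol $i=\infty$, with $\lambda_\infty=0$ and $Q_\infty=1$. A sum over $j\le\infty$ runs over all eigenvalues.

For schedule (1), the effective dimension of Wu et al. (2022a) is
$$\mathrm{DIM}=K\sum_i\min\{1/K,\ \gamma_0\lambda_i,\ n\gamma_0^2\lambda_i^2\}.$$
It satisfies $V\asymp\mathrm{DIM}/K$ when $\gamma_0\lambda_1\le1/4$ (Lemma A.3).

## 4 Main Results

For $a>0$, define the *shift* of direction $i$ by
$$\Delta_i(a)=\inf\{\Delta>0:\ a\gamma_0F_i(\Delta)\le1\},\qquad F_i(\Delta)=\sum_{j\le i}\frac{\lambda_j^2}{\lambda_j-\lambda_i+\Delta}. \tag{3}$$
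Both bounds are stated in terms of
$$\Phi(a)=\sum_ie^{2T\Delta_i(a)}\,Q_i(0,N)\bigg[\lambda_i\theta_i^2+a\gamma_0\lambda_i^2\sum_{j<i}\frac{\lambda_j\theta_j^2}{\lambda_j-\lambda_i+1/T}\bigg],\qquad \Psi(a)=e^{2T\Delta_\infty(a)}\sigma^2V. \tag{4}$$

### 4.1 An Upper Bound

**Theorem 4.1 (An upper bound).** *Let Assumptions 3.1, 3.2A and 3.3 hold. For every schedule with $\gamma_t\le\gamma_0\le1/(4\lambda_1)$,*
$$\mathrm{Bias}\le2e^2\,\Phi(2\alpha),\qquad\mathrm{Var}\le2\,\Psi(2\alpha).$$

The bracket in (4) is the initial error in direction $i$ plus the error that gradient noise moves there from faster directions. The factor $Q_i(0,N)$ is the exact contraction of gradient descent.

Repeated exchanges with faster directions lower the contraction rate from $\lambda_i$ to $\lambda_i-\Delta_i(a)$. For finite $i$, this number is the smallest eigenvalue of $\operatorname{diag}(\boldsymbol\lambda)-a\gamma_0\boldsymbol\lambda\boldsymbol\lambda^\top$, where $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_i)$. We have $\Delta_\infty(a)=0$ exactly when $a\gamma_0\operatorname{tr}(\mathbf H)\le1$, so the usual trace condition is the case of no shift at infinity.

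The bound simplifies under the *finite-horizon stability condition*
$$\alpha\gamma_0\sum_j\lambda_j\min\{1,T\lambda_j\}\le\tfrac14. \tag{5}$$
This follows from $\gamma_0\le1/(4\alpha\operatorname{tr}\mathbf H)$ and can be far weaker. Let $\Phi_0$ denote $\Phi(1)$ with the factors $e^{2T\Delta_i(1)}$ deleted. Define the number of effective steps per effective dimension as
$$\nu=\frac{T/\gamma_0}{\sum_j\min\{1,T\lambda_j\}^2}.$$

**Corollary 4.2 (Stable stepsizes).** *Let Assumptions 3.1, 3.2A and 3.3 hold, and let schedule (1) satisfy (5). Then $\mathrm{Var}\lesssim\sigma^2\mathrm{DIM}/K$ and $1/\nu\lesssim\mathrm{DIM}/K$. Moreover,*
$$\mathrm{Bias}\lesssim\alpha\Phi_0+\|\mathbf w_0-\mathbf w^*\|_{\mathbf H}^2\,e^{-\sqrt{\nu/\alpha}/16}, \tag{6}$$
$$\mathrm{Bias}\lesssim\sum_iQ_i(0,N)\lambda_i\theta_i^2+\frac\alpha\nu\sum_i\min\{\lambda_i,1/T\}\,\theta_i^2. \tag{7}$$

**Comparison with Existing Bounds.** Taking $s=0$ in (7) recovers the upper bound in Corollary 3.4 of Wu et al. (2022b), under the weaker condition (5). Inequality (6) can be polynomially smaller, as Corollary 4.6 shows. The table compares results for general spectra, suppressing $\alpha$ and $\beta$.

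| | Wu et al. (2022a) | Wu et al. (2022b) | Zhao et al. (2026) | This paper |
|---|---|---|---|---|
| Output | last iterate | last iterate | tail average | last iterate |
| Stepsize covered by both bounds, for every spectrum | $\frac1{\operatorname{tr}(\mathbf H)\log N}$ | $\frac1{\operatorname{tr}\mathbf H}$ | $\frac1{\sqrt{N\operatorname{tr}(\mathbf H^2)}}$ | $\frac1{\sqrt{\operatorname{tr}(\mathbf H^2)}}$ |
| Constant-factor match | variance | $\mathrm{SNR}\lesssim1$ | under a feedback condition | $\ln\mathrm{SNR}\lesssim\sqrt\nu$, under (5) |

### 4.2 A Lower Bound

The same two functions bound the errors from below.

**Theorem 4.3 (A lower bound).** *Let Assumptions 3.1, 3.2B and 3.3′ hold. Suppose the schedule has a plateau, $\gamma_0\le1/(4\lambda_1)$ and $\beta\gamma_0^2\operatorname{tr}(\mathbf H^2)\le1$. Then*
$$\mathrm{Bias}\ge e^{-2}\,\Phi(\beta/400),\qquad\mathrm{Var}\ge\tfrac14e^{-2}\,\Psi(\beta/400).$$

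When the hypotheses of both theorems hold, we obtain, for every spectrum, initialization and noise level,
$$\boxed{\ \tfrac1{60}\,(\Phi+\Psi)(\beta/400)\ \le\ \mathcal E\ \le\ 15\,(\Phi+\Psi)(2\alpha).\ }$$

The condition on $\operatorname{tr}(\mathbf H^2)$ excludes only immediate divergence. If it fails, each plateau step multiplies the bias by more than $3/2$, by (10) below.

The argument of $\Phi$ enters an exponent, so the two sides of the boxed inequality need not be within a constant factor. The next two results give a range in which the risk is determined up to a constant factor, and show that beyond it the assumptions do not determine the risk that precisely.

**Corollary 4.4 (Constant-factor match).** *Let Assumptions 3.1, 3.2 and 3.3′ hold, and let schedule (1) satisfy (5). Then $\mathcal E\gtrsim_\beta\Phi_0+\sigma^2\mathrm{DIM}/K$. If also $\ln\mathrm{SNR}\le\sqrt{\nu/\alpha}/32$, then*
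$$\mathcal E\asymp_{\alpha,\beta}\Phi_0+\sigma^2\,\frac{\mathrm{DIM}}K.$$

**Proposition 4.5 (The range is optimal in order).** *Fix $M\ge1$ and a dimension $d$. For schedule (1) and all large $N$, there exist $\gamma_0$, $\mathbf w_0$ and two well-specified problems in $\mathbb R^d$ with the following properties. They share $\mathbf H$, $\mathbf w^*$ and $\sigma^2$. They satisfy Assumption 3.2 and (5) with $\alpha=6$ and $\beta=1$. They have $\ln\mathrm{SNR}=3M\sqrt\nu$, and their excess risks differ by a factor of at least $\frac12e^{M^2/8}$.*

**Corollary 4.6 (Example data distributions).** *Take Gaussian features, well-specified noise, schedule (1) with $s=0$, and $N$ large.*

1. *Let $\mathbf H=\operatorname{diag}(1,\mu\mathbf I_d)$ with $d\mu^2=N^{-3}$. Let $\mathbf w_0-\mathbf w^*=\mathbf v_1$ and $\gamma_0=1/24$. Then $\mathcal E\asymp N^{-3}+\sigma^2/K$ for all $d\ge1$ and $\sigma\ge0$.*
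2. *Let $\lambda_i=i^{-\tau}$ for $i\le d$, with $\tau>1/2$. Let $\|\mathbf w_0-\mathbf w^*\|_2\le1$ and $\sigma\le1$. For $\gamma_0=c_\tau K^{-1/(1+\tau)}$ with $c_\tau$ small enough, $\mathcal E\lesssim_\tau K^{-\tau/(1+\tau)}$ uniformly in $d$.*

In the first example, take $d=N^2$ and $\sigma=0$. Wu et al. (2022b) give an upper bound of order $K^{-2}$ and a lower bound $e^{-\Theta(K)}$, while the true order is $N^{-3}$.

If instead $d\ge N^5$, then $\operatorname{tr}\mathbf H\ge N$. Every stepsize allowed by the earlier upper bounds then has $T\le1$ and leaves a constant excess risk, whereas $\gamma_0=1/24$ still attains $N^{-3}+\sigma^2/K$. Similarly, the second example covers $1/2<\tau\le1$, where the trace is unbounded in $d$.

### 4.3 Comparison with Other Stepsize Schedules

The *tail polynomial schedule* has $\gamma_t=\gamma_0$ for $t\le s$ and $\gamma_t=\gamma_0(t-s)^{-p}$ for $t>s$. Wu et al. (2022a, Theorem 4.5) showed that geometric decay is no worse up to a factor $1+R(N)\log N$. Here $R(N)$ is a signal-to-noise ratio that diverges as $\sigma\to0$. For every $p\in(0,1]$, this factor can be removed.

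**Theorem 4.7 (An instance-wise comparison).** *Let Assumptions 3.1, 3.2 and 3.3′ hold. Let $s=N/2$, $p\in(0,1]$ and $\gamma_0\le1/(4\alpha\operatorname{tr}\mathbf H)$. There are constants $C_p$ and $N_p$, depending only on $p$, such that for $N\ge N_p$,*
$$\mathcal E_{\rm geo}\le C_p\,\frac\alpha\beta\,\mathcal E_{\rm poly}.$$

Wu et al. (2022a) also asked about the optimal schedule. Assume $\mathbf w_0\ne\mathbf w^*$, and put
$$\bar\gamma=\frac1{4\alpha\operatorname{tr}\mathbf H},\qquad\phi(z)=\sum_i\lambda_i\theta_i^2e^{-\lambda_iz},\qquad\psi(z)=\sum_i\lambda_i^2e^{-\lambda_iz}.$$
For $0<U\le3N\bar\gamma$ and $z\in[0,U]$, define
$$\omega_U(z)=(\sigma^2+\alpha\phi(z))\,\psi(U-z),\qquad\Gamma_U(z)=\min\big\{\bar\gamma,\ \mu_U/\sqrt{\omega_U(z)}\big\},$$
where $\mu_U>0$ is chosen so that $\int_0^Udz/\Gamma_U(z)=3N$. Let $J(U)=\phi(U)+\int_0^U\Gamma_U\omega_U$, and fix $U$ with $J(U)\le2\inf J$. Cut $[0,U]$ into $3N$ consecutive intervals on each of which $\int dz/\Gamma_U=1$. Let $\gamma_t^\star$ be the length of the $t$-th interval.

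**Theorem 4.8 (An instance-wise near-optimal schedule).** *Let Assumptions 3.1, 3.2 and 3.3′ hold. Then $\gamma_t^\star\le\bar\gamma$, and the $3N$-step schedule $\gamma^\star$ satisfies*
$$\mathcal E(\gamma^\star)\le62\,\frac\alpha\beta\,\inf_{\gamma\in(0,\bar\gamma]^N}\mathcal E(\gamma).$$

The function $\omega_U$ is log-convex, so $\Gamma_U$ is log-concave. It therefore rises, stays flat and then falls, with any of these phases possibly empty. The schedule depends on the instance, so it is a benchmark rather than an adaptive algorithm.

## 5 Overview of the Proof Techniques

**Main Challenges.** At each step, gradient noise spreads a portion of the current risk over all eigendirections. Error can therefore move between directions many times. Replacing the intermediate risks by a coarse bound loses their exponential decay, and discarding them loses the transferred error. Keeping a single transfer also fails in general, because repeated transfers change the decay rate.

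**Decomposition by the Slowest Direction.** We add eigendirections one at a time, from fastest to slowest. The increase in bias caused by adding direction $i$ consists of error that visits $i$ and nothing slower. It has an exact expression in terms of a response function $G_i$ for the system truncated at $i$ (Lemma A.2). The variance is governed by $G_\infty$.

**Upper Bound.** Within the $i$-th truncation, no direction decays more slowly than $\lambda_i$. We divide out the rate $\lambda_i-\delta$. Both the forward and the backward sums of the feedback kernel then telescope to at most $a\gamma_0F_i(\delta)$, whatever the schedule. Choosing $\delta$ by (3) makes the feedback a contraction, as in the Schur test.

**Lower Bound.** On the plateau, the same function $F_i$ yields geometric growth of $G_i/Q_i$. This gain could be lost in the decay phase if it is stored in fast directions. Evaluating $F_i$ at two scales shows that enough of it is stored in directions whose eigenvalues are close to $\lambda_i$.

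## 6 Concluding Remarks

One explicit function describes the last-iterate risk of SGD with decaying stepsize from both sides, at every noise level and beyond the trace condition. The constants $2$ and $1/400$ in its argument are not optimized. The lower bound uses an initial plateau, and finding the correct shifts for schedules with a long warmup remains open. It would also be useful to learn the schedule of Theorem 4.8 from data.

## Appendix A. Preliminaries

Throughout the appendices, $\gamma_0\lambda_1\le1/4$. When $i$ is fixed, write $g_j=\lambda_j-\lambda_i$ for $j\le i$.

For $0\le\lambda\le\lambda_1$, the derivative of $-\ln(1-\gamma_k\lambda)^2$ with respect to $\lambda$ lies in $[2\gamma_k,3\gamma_k]$. Hence, for $j\le i\le\infty$,
$$e^{-3g_j(T_t-T_m)}\le\frac{Q_j(m,t)}{Q_i(m,t)}\le e^{-2g_j(T_t-T_m)}. \tag{8}$$

The function $F_i$ is continuous and strictly decreasing to zero, and $F_i(c\Delta)\ge F_i(\Delta)/c$ for $c\ge1$. In particular, $a\gamma_0F_i(\Delta_i(a))=1$ whenever $\Delta_i(a)>0$.

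Fix $a>0$, and let
$$\kappa_i(k,t)=\gamma_k^2\sum_{j\le i}\lambda_j^2Q_j(k,t),\qquad f^{(i)}_t=\sum_{j\le i}\lambda_j\theta_j^2Q_j(0,t).$$
Define nonnegative sequences recursively by
$$\begin{aligned}
b^{(i)}_t&=f_t^{(i)}+a\sum_{k=1}^t\kappa_i(k,t)\,b^{(i)}_{k-1},\\
c_t&=\sum_{k=1}^t\kappa_\infty(k,t)\,(\sigma^2+ac_{k-1}),\\
G_i(m,t)&=Q_i(m,t)+a\sum_{k=m+1}^t\kappa_i(k,t)\,G_i(m,k-1)\qquad(t\ge m).
\end{aligned} \tag{9}$$
Set $b^{(0)}_t=0$ and $b_t=b_t^{(\infty)}$.

**Lemma A.1 (Scalar comparison).** *Under Assumptions 3.2A and 3.3, $\mathrm{Bias}\le b_N$ and $\mathrm{Var}\le c_N$ with $a=\alpha$. Under Assumptions 3.2B and 3.3′, the reverse inequalities hold with $a=\beta$.*

*Proof.* Let $\mathbf B_t=\mathbb E[\boldsymbol\eta_t^b\boldsymbol\eta_t^{b\top}]$. By independence,
$$\mathbf B_t=(\mathbf I-\gamma_t\mathbf H)\mathbf B_{t-1}(\mathbf I-\gamma_t\mathbf H)+\gamma_t^2\big(\mathbb E[\mathbf x\mathbf x^\top\mathbf B_{t-1}\mathbf x\mathbf x^\top]-\mathbf H\mathbf B_{t-1}\mathbf H\big).$$
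Put $u_{t,i}=\lambda_i\mathbf v_i^\top\mathbf B_t\mathbf v_i$ and $r_t=\sum_iu_{t,i}$. Assumptions 3.2B and 3.2A give, respectively, the two sides of
$$\beta\gamma_t^2\lambda_i^2r_{t-1}\le u_{t,i}-(1-\gamma_t\lambda_i)^2u_{t-1,i}\le\alpha\gamma_t^2\lambda_i^2r_{t-1}. \tag{10}$$
Unroll this in $t$, sum over $i$, and compare with (9) by induction on $t$. This proves the claims about the bias.

Since $\mathbb E[\xi\mathbf x]=0$, the vector $\boldsymbol\eta^v_{t-1}$ is centered. It is also independent of the $t$-th sample. Its second moment therefore obeys the same matrix recursion, started at zero, with the extra term $\gamma_t^2\mathbb E[\xi^2\mathbf x\mathbf x^\top]$. In (10) this adds at most $\sigma^2\gamma_t^2\lambda_i^2$, with equality under Assumption 3.3′. The same induction applies. ∎

**Lemma A.2 (Decomposition by the slowest direction).**
$$b_N=\sum_i\Big[\lambda_i\theta_i^2\,G_i(0,N)+a\lambda_i^2\sum_{m=1}^N\gamma_m^2\,b^{(i-1)}_{m-1}\,G_i(m,N)\Big],\qquad c_N=\sigma^2\sum_{m=1}^N\kappa_\infty(m,N)\,G_\infty(0,m-1).$$

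*Proof.* The difference $D_t=b_t^{(i)}-b_t^{(i-1)}$ satisfies
$$D_t=\lambda_i\theta_i^2Q_i(0,t)+a\lambda_i^2\sum_{m=1}^t\gamma_m^2b_{m-1}^{(i-1)}Q_i(m,t)+a\sum_{k=1}^t\kappa_i(k,t)D_{k-1}.$$
Extend $G_i(m,t)$ by zero for $t<m$. It then solves this linear recursion with forcing term $Q_i(m,t)\mathbf 1\{t\ge m\}$. By superposition, $D_N$ equals the $i$-th bracket in the statement. Induction on $t$ shows that $b_t^{(i)}\uparrow b_t$, so summing over $i$ gives the first identity.

For the second, $\sigma^2+ac_t$ and $\sigma^2G_\infty(0,t)$ solve the same recursion and are therefore equal. Substitute this into the definition of $c_N$. ∎

The next estimate is due to Wu et al. (2022a). We include a short proof that accounts for rounding.

**Lemma A.3.** *For schedule (1) and $x=\gamma_0\lambda_i\le1/4$, we have $V_i\asymp\min\{1/K,x,nx^2\}$. Also $V_i\le x$.*

*Proof.* Write $\lambda=\lambda_i$. Since $(N-s)/K\ge\log_2(N-s)-2$, we have $\gamma_N\le8\gamma_0/K$.

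For the upper bound, $V_i\le\lambda^2\gamma_0T\le2nx^2$. Telescoping gives $\sum_t\gamma_t\lambda\,Q_i(t,N)^{1/2}\le1$, so
$$V_i\le\max_t\gamma_t\lambda\,Q_i(t,N)^{1/2}\le x.$$
The stepsize halves at most once in $K$ steps, so $\gamma_t\le2\gamma_N+2(T-T_t)/K$. With $z=\lambda(T-T_t)$, each term in the maximum is therefore at most $(4+2z)e^{-z}/K\le4/K$.

For the lower bound, suppose first that $xK\le1$. Keep the terms with $t<n$, and use (8) and $T-T_{n-1}\le K\gamma_0$. This gives
$$V_i\ge e^{-3}x^2\sum_{l=0}^{n-2}e^{-3xl}\gtrsim\min\{x,nx^2\}.$$

If $xK>1$, let $t_0$ be the last step with $\gamma_{t_0}\lambda K\ge1/2$. Then $t_0\ge n\ge K$, $\gamma_{t_0}\lambda K\le2$ and $\lambda(T-T_{t_0})\le1$. The $K$ steps ending at $t_0$ have $1/(2K)\le\gamma_t\lambda\le4/K$ and $\lambda(T-T_t)\le5$. They contribute at least $e^{-15}/(4K)$. ∎

## Appendix B. Proof of the Upper Bound

### B.1 Preparation: A Contraction Estimate

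**Lemma B.1.** *Let $i\le\infty$, and let $\delta>0$ satisfy $a\gamma_0F_i(\delta)\le1/2$. Put*
$$W_i(m,t)=Q_i(m,t)\,e^{2\delta(T_t-T_m)}.$$
*Then $G_i(m,t)\le2W_i(m,t)$. For finite $i$, we also have*
$$\sum_{m=1}^N\gamma_m^2b_{m-1}^{(i-1)}W_i(m,N)\le2\sum_{m=1}^N\gamma_m^2f_{m-1}^{(i-1)}W_i(m,N)\le2\gamma_0W_i(0,N)\sum_{j<i}\frac{\lambda_j\theta_j^2}{g_j+\delta}. \tag{11}$$

*Proof.* Write $W=W_i$, and note that $W(m,k)W(k,t)=W(m,t)$. Let
$$\pi_j(m,t)=\prod_{k=m+1}^t\big(1+2\gamma_k(g_j+\delta)\big)^{-1}.$$
By (8) and $e^{-z}\le1/(1+z)$, we have $Q_j(m,t)\le W(m,t)\pi_j(m,t)$. Each factor of $Q_j$ is at least $1/2$. Hence, for $m<t$, both $Q_j(m+1,t)$ and $Q_j(m,t-1)$ are at most $2W(m,t)\pi_j(m,t)$.

The products $\pi_j$ telescope in either argument:
$$2(g_j+\delta)\gamma_k\pi_j(k-1,t)=\pi_j(k,t)-\pi_j(k-1,t),$$
$$2(g_j+\delta)\gamma_m\pi_j(k,m)=\pi_j(k,m-1)-\pi_j(k,m).$$
It follows that
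$$\sum_{k=1}^t\gamma_k\frac{Q_j(k,t)}{W(k-1,t)}\le\frac1{g_j+\delta},\qquad\sum_{m=k+1}^N\gamma_m\frac{Q_j(k,m-1)}{W(k,m)}\le\frac1{g_j+\delta}. \tag{12}$$

We bound $G_i(m,t)$ by induction on $t$, starting from $G_i(m,m)=1$. By (9) and the first inequality in (12),
$$\frac{G_i(m,t)}{W(m,t)}\le1+2a\sum_{k=m+1}^t\frac{\kappa_i(k,t)}{W(k-1,t)}\le1+2a\gamma_0F_i(\delta)\le2.$$

Now let $S$ be the left side of (11), and let $S_f=\sum_m\gamma_m^2f^{(i-1)}_{m-1}W(m,N)$. Insert (9) for $b^{(i-1)}_{m-1}$, exchange the sums, and use the second inequality in (12):
$$S=S_f+a\sum_{k}\gamma_k^2b_{k-1}^{(i-1)}W(k,N)\sum_{j<i}\lambda_j^2\sum_{m>k}\gamma_m^2\frac{Q_j(k,m-1)}{W(k,m)}\le S_f+a\gamma_0F_i(\delta)\,S.$$
Since $S$ is finite, $S\le2S_f$. The last inequality in (11) follows from the second inequality in (12) with $k=0$. ∎

### B.2 Proof of Theorem 4.1

Take $a=\alpha$. Lemma B.1 applies to every $\delta>\Delta_i(2\alpha)$.

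*Variance.* Letting $\delta\downarrow\Delta_\infty(2\alpha)$ gives $G_\infty(0,t)\le2e^{2T\Delta_\infty(2\alpha)}$. Since $\sum_m\kappa_\infty(m,N)=V$, Lemmas A.1 and A.2 give $\mathrm{Var}\le2\Psi(2\alpha)$.

*Bias.* For each finite $i$, take $\delta=\Delta_i(2\alpha)+1/T$. Then $W_i(0,N)=e^2e^{2T\Delta_i(2\alpha)}Q_i(0,N)$. Lemmas A.1, A.2 and B.1 give
$$\mathrm{Bias}\le2\sum_iW_i(0,N)\Big[\lambda_i\theta_i^2+2\alpha\gamma_0\lambda_i^2\sum_{j<i}\frac{\lambda_j\theta_j^2}{\lambda_j-\lambda_i+1/T}\Big]=2e^2\Phi(2\alpha).\qquad∎$$

### B.3 Proof of Corollary 4.2

Write $z_j=T\lambda_j$. Since $T\ge4\gamma_0$, we have $\gamma_0\lambda_j\le z_j/4$. If $z_j\ge1$, then (5) gives $\gamma_0\lambda_j\le1/4$. Thus $\gamma_0\lambda_j\le\min\{1,z_j\}/4$ for all $j$, and
$$\gamma_0\lambda_1\le1/4,\qquad\alpha\gamma_0^2\operatorname{tr}(\mathbf H^2)\le1/16. \tag{13}$$
Condition (5) also gives $\nu\ge4\alpha$. The claim $1/\nu\lesssim\mathrm{DIM}/K$ follows from $T\asymp n\gamma_0$ and $\min\{1/K,x,nx^2\}\ge\min\{1,nx\}^2/n$.

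*A bound on all shifts.* For $j\le i\le\infty$, we have $g_j+\lambda_i/2+1/T\ge\frac12\max\{\lambda_j,1/T\}$. So (5) yields $\Delta_i(2\alpha)\le\lambda_i/2+1/T$. For $i=\infty$, this and Lemma A.3 prove the variance bound. For finite $i$, it gives
$$e^{2T\Delta_i(2\alpha)}Q_i(0,N)\le e^{2-z_i}. \tag{14}$$

*A bound for slow directions.* Put $z_*=\sqrt{\nu/\alpha}/8\ge1/4$, and suppose $z_i\le z_*$. We claim that $\Delta_i(2\alpha)\le2/T$. Split $2\alpha\gamma_0F_i(2/T)$ into two parts.

- Indices with $\lambda_j\ge4\lambda_i$ have $g_j+2/T\ge\frac34\max\{\lambda_j,1/T\}$. By (5), they contribute at most $2/3$.
- The other indices have $z_j\le4z_*\min\{1,z_j\}$. They contribute at most $\alpha\gamma_0T^{-1}\sum z_j^2\le16z_*^2\alpha/\nu=1/4$, where the sum is over these indices.

The total is below one, which proves the claim.

*Proof of (6).* The terms of $\Phi(2\alpha)$ with $z_i\le z_*$ sum to at most $2e^4\alpha\Phi_0$. By (14), the others sum to at most
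$$e^{2-z_*/2}\,\|\mathbf w_0-\mathbf w^*\|_{\mathbf H}^2\Big[1+2\alpha\gamma_0\sum_i\lambda_iz_ie^{-z_i/2}\Big].$$
Since $ze^{-z/2}\le\min\{1,z\}$, the bracket is at most $3/2$ by (5).

*Proof of (7).* Consider first the terms $\lambda_i\theta_i^2$ in $\Phi(2\alpha)$. Those with $z_i\le z_*$ are covered by the claim above. For $z_i>z_*$, use (14) and
$$e^{-z_i}\lesssim z_i^{-3}\lesssim(\alpha/\nu)\min\{1,1/z_i\}.$$
For the double sum, use (14) and
$$\frac1{\lambda_j-\lambda_i+1/T}\le\frac{1+T\lambda_i}{\lambda_j+1/T}\qquad(j\le i). \tag{15}$$
The result follows because $\gamma_0\sum_i\lambda_i^2(1+z_i)e^{-z_i}\lesssim1/(\nu T)$ and $\lambda_j/(1+T\lambda_j)\le\min\{\lambda_j,1/T\}$. ∎

## Appendix C. Proof of the Lower Bound

### C.1 Preparation: Growth of the Response Function

**Lemma C.1.** *Suppose (2) holds and $a\gamma_0^2\operatorname{tr}(\mathbf H^2)\le1$. For $i\le\infty$, $0\le m\le h$ and $3h\le t\le N$,*
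$$G_i(m,t)\ge e^{-2}\,e^{2T\Delta_i(a/400)}\,Q_i(m,t).$$

*Proof.* Put $Y_t=G_i(m,t)/Q_i(m,t)$ and $\Delta=\Delta_i(a/400)$. By (8), (9) and $Q_i(k-1,t)\le Q_i(k,t)$, for all $t\ge m$,
$$Y_t\ge1+a\sum_{k=m+1}^t\gamma_k^2\sum_{j\le i}\lambda_j^2e^{-3g_j(T_t-T_k)}\,Y_{k-1}. \tag{16}$$
In particular $Y_t\ge1$, which settles the case $T\Delta\le1$.

Assume $T\Delta>1$, so that $a\gamma_0F_i(\Delta)=400$. Choose $\Delta'$ with $a\gamma_0F_i(\Delta')=100$. Since $F_i(4\Delta)\ge F_i(\Delta)/4$, we have $\Delta'\ge4\Delta$.

*Step 1: weight near $\lambda_i$.* If $g_j>\Delta'$, then $1/(g_j+\Delta)\le2/(g_j+\Delta')$. Such indices contribute at most $200$ to $a\gamma_0F_i(\Delta)$. The remaining indices contribute at least $200$, and their denominators are at least $\Delta$. Hence
$$a\gamma_0\sum_{j\le i:\ g_j\le\Delta'}\lambda_j^2\ge200\Delta. \tag{17}$$

*Step 2: growth on the plateau.* Let $\Delta''=32\Delta'$. Then
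$$3\le a\gamma_0F_i(\Delta'')\le a\gamma_0\operatorname{tr}(\mathbf H^2)/\Delta''.$$
So $3\gamma_0\Delta''\le1$, and therefore $\rho:=1+3\gamma_0\Delta''\ge e^{2\gamma_0\Delta''}$. Let $\rho_j=1-3\gamma_0g_j$, which satisfies $0\le\rho_j\le e^{-3\gamma_0g_j}\le1$.

We show by induction that $Y_{m+l}\ge\rho^l$ whenever $m+l\le4h$. This holds for $l=0$. For $l\ge1$, inequality (16) gives
$$Y_{m+l}\ge1+a\gamma_0^2\sum_{j\le i}\lambda_j^2\sum_{k=1}^l\rho_j^{l-k}\rho^{k-1}=1+a\gamma_0^2\sum_{j\le i}\lambda_j^2\,\frac{\rho^l-\rho_j^l}{3\gamma_0(g_j+\Delta'')}.$$
The right side is at least $1+(\rho^l-1)\,a\gamma_0F_i(\Delta'')/3\ge\rho^l$.

*Step 3: survival until time $t$.* In (16), keep only $2h<k\le3h$ and the indices $j$ in (17). For these $k$, Step 2 and $h\gamma_0\ge T/16$ give
$$Y_{k-1}\ge\rho^h\ge e^{64h\gamma_0\Delta'}\ge e^{4T\Delta'}.$$
Since $200h\gamma_0\Delta\ge T\Delta>1$, we conclude that
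$$Y_t\ge200h\gamma_0\Delta\cdot e^{-3T\Delta'}e^{4T\Delta'}\ge e^{T\Delta'}\ge e^{2T\Delta}.\qquad∎$$

### C.2 Proof of Theorem 4.3

Take $a=\beta$ in Lemmas A.1, A.2 and C.1.

*Variance.* The weights $\kappa_\infty(m,N)$ sum to $V$ and are nondecreasing on $1\le m\le4h$. Hence those with $m>3h$ sum to at least $V/4$. For these $m$, Lemma C.1 gives $G_\infty(0,m-1)\ge e^{-2}e^{2T\Delta_\infty(\beta/400)}$. This proves the variance bound.

*Bias.* In Lemma A.2, keep only $m\le h$ and use $b^{(i-1)}\ge f^{(i-1)}$. By (8),
$$Q_j(0,m-1)\,Q_i(m,N)\ge e^{-3\gamma_0g_j(m-1)}\,Q_i(0,N).$$
Using $(1-e^{-z})/z\ge1/(1+z)$, we also have
$$\gamma_0\sum_{m=1}^he^{-3\gamma_0g_j(m-1)}\ge\int_0^{T/16}e^{-3g_jz}\,dz\ge\frac1{3g_j+16/T}\ge\frac1{16(g_j+1/T)}.$$
Lemma C.1 now yields
$$\mathrm{Bias}\ge e^{-2}\sum_ie^{2T\Delta_i(\beta/400)}Q_i(0,N)\Big[\lambda_i\theta_i^2+\frac\beta{16}\gamma_0\lambda_i^2\sum_{j<i}\frac{\lambda_j\theta_j^2}{\lambda_j-\lambda_i+1/T}\Big]\ge e^{-2}\Phi(\beta/400).\qquad∎$$

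### C.3 Proof of Corollary 4.4

Theorem 4.3 applies by (13). The shifts are nonnegative, so $\Phi(\beta/400)\ge\min\{1,\beta/400\}\Phi_0$ and $\Psi(\beta/400)\ge\sigma^2V$. With Lemma A.3, this gives the lower bound.

Under the SNR condition, the last term of (6) is at most
$$\sigma^2e^{-\sqrt{\nu/\alpha}/32}\lesssim\alpha\sigma^2/\nu\lesssim\alpha\sigma^2\,\mathrm{DIM}/K.$$
Corollary 4.2 then gives the upper bound. ∎

### C.4 Proof of Proposition 4.5

Let $\mathbf x=\zeta\mathbf z$, where $\mathbf z\sim\mathcal N(0,\mathbf I_d)$ and $\zeta$ is independent of $\mathbf z$, with $\mathbb E\zeta^2=1$ and $\mathbb E\zeta^4=\chi\in\{1,2\}$. Then $\mathbf H=\mathbf I$ and
$$\mathbb E[\mathbf x\mathbf x^\top\mathbf A\mathbf x\mathbf x^\top]=\chi\,(2\mathbf A+\operatorname{tr}(\mathbf A)\mathbf I).$$
Both designs satisfy Assumption 3.2 with $\alpha=6$ and $\beta=1$.

When $T\ge1$, we have $\nu=T/(\gamma_0d)$. This ratio does not depend on $\gamma_0$ and tends to infinity with $N$. Choose $\gamma_0$ so that $T=M\sqrt\nu$. For large $N$ we have $T\ge1$ and $\gamma_0d=M/\sqrt\nu\le1/24$, so (5) holds.

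Take $\sigma>0$ and $\|\mathbf w_0-\mathbf w^*\|^2=\sigma^2e^{3T}$. Taking traces in the recursion for $\mathbf B_t$ gives
$$\mathrm{Bias}_\chi=\sigma^2e^{3T}\prod_t\big(1-2\gamma_t+\chi(d+2)\gamma_t^2\big).$$
For $\chi=1$, each factor lies in $[e^{-3\gamma_t},1]$, so $\mathrm{Bias}_1\ge\sigma^2$. By Theorem 4.1 and Lemma A.3, $\mathrm{Var}_1\le2\sigma^2\gamma_0d\le\sigma^2$. Hence $\mathcal E_1\le\mathrm{Bias}_1$.

By (2), $d\sum_t\gamma_t^2\ge d\gamma_0T/4=M^2/4$. Therefore
$$\frac{\mathcal E_2}{\mathcal E_1}\ge\frac{\mathrm{Bias}_2}{2\,\mathrm{Bias}_1}\ge\frac12\prod_t(1+d\gamma_t^2)\ge\frac12e^{M^2/8}.\qquad∎$$

### C.5 Proof of Corollary 4.6

*Example 1.* The left side of (5) is at most $(1+TN^{-3})/8\le1/4$. We have $T\asymp K$, $T\mu\le1$, $\nu\asymp K$ and $\mathrm{DIM}\asymp1$. The first term of $\Phi_0$ is $e^{-\Theta(K)}$, and each of the other $d$ terms is of order $\mu^2$. So $\Phi_0\asymp N^{-3}$. The last term of (6) is $e^{-\Theta(\sqrt K)}=o(N^{-3})$. Apply Corollary 4.2 and the lower bound of Corollary 4.4.

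*Example 2.* Here $T\asymp c_\tau K^{\tau/(1+\tau)}$, so $T\ge1$ for large $N$. Uniformly in $d$,
$$\sum_j\lambda_j\min\{1,T\lambda_j\}\le\sum_j\min\{1,T\lambda_j\}^2\lesssim_\tau T^{1/\tau}.$$
Since $\gamma_0T^{1/\tau}\lesssim c_\tau^{1+1/\tau}$, condition (5) holds for small $c_\tau$. Inequality (7) and $\nu\ge4\alpha$ give $\mathrm{Bias}\lesssim1/T$. Finally, $\mathrm{Var}\lesssim\mathrm{DIM}/K\lesssim_\tau T^{1/\tau}/K$. ∎

## Appendix D. Proofs for Other Stepsize Schedules

When $\gamma_0\le1/(4\alpha\operatorname{tr}\mathbf H)$, the bound $F_i(\lambda_i/2)\le2\operatorname{tr}\mathbf H$ gives, for finite $i$,
$$\alpha\gamma_0F_i(\lambda_i/2)\le\tfrac12,\qquad\Delta_i(2\alpha)\le\lambda_i/2. \tag{18}$$
Also $\Delta_\infty(2\alpha)=0$. By Theorem 4.1, Lemma A.1 and (9), it follows that $\sigma^2V\le\mathrm{Var}\le2\sigma^2V$.

### D.1 Proof of Theorem 4.7

Let $Z=\sum_{t=1}^st^{-p}$. Since $Z=o(K)$, we may take $N_p$ so large that $6Z\le K-1$.

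*Bias.* The two schedules share their first $s$ steps. Let $u_{t,i}$ and $r_t$ be as in (10) for these steps, and put
$$q_i=(1-\gamma_0\lambda_i)^2,\qquad S_i=\sum_{t=1}^sq_i^{s-t}r_{t-1}.$$
Unrolling (10) gives, for $j<i$,
$$u_{s,i}\ge\beta\gamma_0^2\lambda_i^2S_i,\qquad u_{s,j}\le q_j^su_{0,j}+\alpha\gamma_0^2\lambda_j^2S_i.$$
Since $r_{t-1}\ge\sum_{j<i}q_j^{t-1}u_{0,j}$ and $q_j\le q_i$, we also have $S_i\ge s\sum_{j<i}q_j^su_{0,j}$.

Let $T'$ be the sum of the geometric stepsizes after step $s$, so that $(K-1)\gamma_0\le T'\le s\gamma_0$. The three inequalities above imply
$$\sum_{j<i}\frac{u_{s,j}}{\lambda_j+1/T'}\le\frac{T'S_i}s+\alpha\gamma_0^2\operatorname{tr}(\mathbf H)S_i\le2\gamma_0S_i\le\frac{2u_{s,i}}{\beta\gamma_0\lambda_i^2}.$$

Apply Theorem 4.1 to the steps after $s$, conditionally on $\boldsymbol\eta_s^b$, and take expectations. Using (18), and (15) with $T'$ in place of $T$,
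$$\mathrm{Bias}_{\rm geo}\le2e^2\sum_ie^{-T'\lambda_i}u_{s,i}\Big[1+\frac{4\alpha}\beta(1+T'\lambda_i)\Big]\lesssim\frac\alpha\beta\sum_ie^{-T'\lambda_i/2}u_{s,i}.$$
On the other hand, (8) and (10) give $\mathrm{Bias}_{\rm poly}\ge\sum_ie^{-3\gamma_0Z\lambda_i}u_{s,i}$. Since $3\gamma_0Z\le T'/2$, we obtain $\mathrm{Bias}_{\rm geo}\lesssim(\alpha/\beta)\mathrm{Bias}_{\rm poly}$.

*Variance.* We compare directions one at a time, as Wu et al. (2022a) do. Let $x=\gamma_0\lambda_i\le1/4$. By Lemma A.3, it suffices to show that $V_i^{\rm poly}\gtrsim_p\min\{1/K,x,sx^2\}$.

Keeping only the steps $t\le s$ gives
$$V_i^{\rm poly}\gtrsim\min\{x,sx^2\}\,e^{-3xZ}.$$
This suffices when $xZ\le1$.

Suppose $xZ>1$, so that $xs>1$. Using $\gamma_t\ge\gamma_0s^{-p}$ and telescoping gives $V_i^{\rm poly}\ge\frac12xs^{-p}(1-Q_i(0,N))$. Therefore
$$V_i^{\rm poly}\gtrsim x\,(e^{-3xZ}+s^{-p}).$$
Recall that $1/K\asymp(\ln s)/s$. There are three cases.

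- If $p=1$, then $Z\le1+\ln s$, and $xe^{-3xZ}\ge Z^{-1}e^{-3Z/4}\gtrsim1/K$.
- If $p<1$ and $xZ\ge(p/6)\ln s$, then $Z\le s^{1-p}/(1-p)$ gives $xs^{-p}\gtrsim_p1/K$.
- If $p<1$ and $1<xZ<(p/6)\ln s$, then $xe^{-3xZ}\ge(1-p)s^{p/2-1}\gtrsim_p1/K$. ∎

### D.2 Proof of Theorem 4.8

The construction is well defined. The function $\omega_U$ is continuous and positive, so $\mu_U$ exists by the intermediate value theorem. Also $\inf J\ge\phi(3N\bar\gamma)>0$.

*Step 1: bounds for an arbitrary schedule.* For a schedule of any length with $\gamma_t\le\bar\gamma$, define
$$R_c(\gamma)=\phi(cT)+\sum_m\gamma_m^2\big(\sigma^2+\alpha\phi(cT_{m-1})\big)\,\psi\big(c(T-T_m)\big).$$
We claim that
$$\frac\beta{2\alpha}R_3(\gamma)\le\mathcal E(\gamma)\le4R_1(\gamma). \tag{19}$$
For the left side, substitute $b_{k-1}\ge f^{(\infty)}_{k-1}$ and $c_{k-1}\ge0$ into (9) with $a=\beta$, and use (8).

For the right side, take $\gamma_0=\bar\gamma$, $a=\alpha$ and $\delta=\lambda_i/2$ in Lemma B.1, as (18) permits. Then $W_i(m,N)\le e^{-\lambda_i(T-T_m)}$. Lemma A.2 and the first inequality in (11) give
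$$\mathrm{Bias}\le2\phi(T)+4\alpha\sum_m\gamma_m^2\,\phi(T_{m-1})\,\psi(T-T_m).$$
Adding $\mathrm{Var}\le2\sigma^2V\le2\sigma^2\sum_m\gamma_m^2\psi(T-T_m)$ proves (19).

*Step 2: competitors.* Given $\gamma\in(0,\bar\gamma]^N$, let $U'=3T$, and let $\Gamma$ equal $\gamma_t$ on $(3T_{t-1},3T_t]$. Then $\int_0^{U'}dz/\Gamma=3N$.

At each $z$, the value $\Gamma_{U'}(z)$ minimizes $g\,\omega_{U'}(z)+\mu_{U'}^2/g$ over $g\in(0,\bar\gamma]$. Integrating, and cancelling the equal terms $3N\mu_{U'}^2$, gives $\int\Gamma_{U'}\omega_{U'}\le\int\Gamma\omega_{U'}$. Since $\phi$ and $\psi$ are decreasing, it follows that $J(U')\le3R_3(\gamma)$.

*Step 3: discretization.* Let $I_t=[T_{t-1}^\star,T_t^\star]$ be the $t$-th interval in the definition of $\gamma^\star$. Since $\int_{I_t}dz/\Gamma_U=1$, we have $\gamma_t^\star\le\bar\gamma$. By the Cauchy–Schwarz inequality, $(\gamma_t^\star)^2\le\int_{I_t}\Gamma_U$.

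For $z\in I_t$, the bound $\gamma_t^\star\lambda_1\le1/4$ gives
$$\big(\sigma^2+\alpha\phi(T_{t-1}^\star)\big)\,\psi(U-T_t^\star)\le e^{1/4}\omega_U(z).$$
Hence $R_1(\gamma^\star)\le e^{1/4}J(U)$. Combining the three steps with $J(U)\le2J(U')$,
$$\mathcal E(\gamma^\star)\le4e^{1/4}J(U)\le24e^{1/4}R_3(\gamma)\le62\,\frac\alpha\beta\,\mathcal E(\gamma).\qquad∎$$
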